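# Transitions, Contractions, and Simulations: The Exact Effective Sample Size of Interactive Constrained Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax lower bounds for corrupted or privatized data often have the form of the clean bounds with the sample size $n$ replaced by $\eta n$, where $\eta$ is the contraction coefficient of the channel. We show that this replacement is valid for the experiment itself, and hence for all decision problems with bounded loss at once. Our contributions are as follows.

- Suppose that i.i.d. observations pass through adaptively chosen channels whose contraction coefficients sum to at most $(1-\gamma)m$. Then the transcript can be simulated from $m$ clean observations, with a total variation error that tends to zero as $m\to\infty$. The convergence is uniform over the data distribution, the channels, the number of rounds and the alphabet sizes.
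- This rate cannot be improved for any channel.
- Consequently, $n$ users of a sequentially interactive $\epsilon$-locally private protocol can be replaced by about $n\tanh^2(\epsilon/2)$ clean observations, and the constant is optimal. We also give a version for asymmetric privacy requirements.

## 1 Introduction

In a *constrained learning problem*, each observation passes through a channel $T$ before it reaches the learner. The channel may model noise, compression or a privacy mechanism. To compare channels, we need to know how many clean observations its $n$ outputs are worth.

Kamalaruban (2018, Section 3.3) proves a minimax lower bound for corrupted cost-sensitive classification in which $n$ is multiplied by the Hellinger contraction coefficient $\eta(T)$. On this evidence he proposes the coefficient as a measure of corruption. He also asks how strong data processing inequalities relate to the ordering of channels by statistical deficiency (Chapter 6, question 3; see Raginsky, 2011). Similar rescalings appear in van Rooyen and Williamson (2018) for corrupted labels, and in Duchi et al. (2013) and Asoodeh and Zhang (2024) for local privacy. Each comes from inserting a divergence inequality into a particular lower bound argument, such as that of Le Cam, Fano or Assouad. This leaves open whether some other task could make better use of the corrupted data.

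We show that no task can. With $m=(1+o(1))\,\eta(T)\,n$, there is a transition $A$, independent of the experiment $\varepsilon$, for which the diagrams

$$
\Theta\overset{\varepsilon_n}{\rightsquigarrow}\mathcal X^n\overset{T_{1:n}}{\rightsquigarrow}\mathcal Y^n
\qquad\text{and}\qquad
\Theta\overset{\varepsilon_m}{\rightsquigarrow}\mathcal X^m\overset{A}{\rightsquigarrow}\mathcal Y^n
$$

have almost the same output law under every parameter. The alphabets may be arbitrarily large compared with $m$, and each channel may be chosen after the earlier outputs have been seen.

The closest earlier result is that an erasure channel which keeps its input with probability $\eta(T)$ is *less noisy* than $T$, a relation that tensorizes (Polyanskiy and Wu, 2017; see also Makur and Polyanskiy, 2018). This compares mutual informations and certain divergences, but it provides no simulation. Simulating $T$ letter by letter from an erasure channel requires the Doeblin rate $1-\sum_y\min_xT(y\mid x)$, which can be much larger:

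- For a binary symmetric channel with correlation $r>0$, the Doeblin rate is $r$, while $\eta=r^2$.
- For the channel that returns a uniformly random wrong label among $k$ labels, the Doeblin rate is $1$, while $\eta=1/(k-1)$.

For a fixed channel, near a fixed strictly positive input distribution, local asymptotic normality predicts the rate $\eta$ (Le Cam, 1986). However, Gaussian approximation of a multinomial experiment deteriorates with the alphabet size (Carter, 2002). Mu et al. (2021) and Li and Liu (2026) compare fixed experiments with finitely many hypotheses under repeated sampling. Our problem is also a form of *sample amplification* (Axelrod et al., 2020, 2024). Here the amplified sample is noisy, and the gain in size is a factor that does not depend on the dimension.

Our simulator starts from an unbiased estimator of the probability of a transcript. This estimator is a signed transition, and the main work is to show that it is almost nonnegative up to the threshold $\eta$. Several tools come from elsewhere:

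- Unbiased estimation of polynomials from Poisson counts is standard (see Wu and Yang, 2016).
- Lou et al. (2024) turn signed kernels into reductions between statistical models.
- The isometry used for Lemma 3 is the classical Fock space representation (Bargmann, 1961; Last and Penrose, 2011).
- Han and Niles-Weed (2024) use complex Gaussian integrals, with a spectral gap and a trace bound, to obtain dimension-free estimates for permutation mixtures.

**Outline.** Section 2 fixes the setting. Section 3 proves the simulation theorem, its converse and its consequence for minimax risks. Section 4 treats local privacy, and Section 5 lists open problems. Two auxiliary lemmas are proved in the Appendix.

## 2 Preliminaries and Background

**Notation.** All alphabets are finite, and $\mathcal P(\mathcal X)$ is the set of distributions on $\mathcal X$. For a measure $\mu$ and a function $f$, put $\mu[f]=\sum_x\mu(x)f(x)$. We write $\bar\beta=1-\beta$, $t_\pm=\max(\pm t,0)$, and $\llbracket\cdot\rrbracket$ for an indicator. We also use

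$$
\mathrm{TV}(p,q)=\tfrac12\sum|p-q|,\qquad \mathrm{He}^2(p,q)=\sum(\sqrt p-\sqrt q)^2 .
$$

A channel $T:\mathcal X\rightsquigarrow\mathcal Y$ has output law $T_x$ on input $x$, and $TP=\sum_xP(x)T_x$. The same notation applies to families of sub-probability vectors.

**Contraction Coefficients.** Define

$$
\eta(T):=\sup_{0<D(P\|P')<\infty}\frac{D(TP\,\|\,TP')}{D(P\,\|\,P')} .
$$

The $\chi^2$ and squared Hellinger divergences give the same number (Ahlswede and Gács, 1976; Choi et al., 1994). We use the following published formula (Polyanskiy and Wu, 2017; Ordentlich and Polyanskiy, 2022):

$$
\eta(T)=\max_{x,x'}\sup_{0<\beta<1}\mathrm{LC}_\beta(T_x,T_{x'}),\qquad
\mathrm{LC}_\beta(p,q):=\beta\bar\beta\sum\frac{(p-q)^2}{\beta p+\bar\beta q}=1-\sum\frac{pq}{\beta p+\bar\beta q}. \tag{1}
$$

Terms with zero denominator are omitted. Taking $\beta=\frac12$ gives

$$
\mathrm{He}^2(T_x,T_{x'})\le2\eta(T). \tag{2}
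$$

**Protocols.** A *sequentially interactive protocol* $\Pi$ has $n$ rounds. In round $t$ it selects a channel $T_t:\mathcal X\rightsquigarrow\mathcal Y$ as a function of $y_1,\dots,y_{t-1}$, applies it to a fresh observation from $P$, and records the output $y_t$. The law of $(y_1,\dots,y_n)$ is denoted by $\Pi(P)$, and

$$
\mathrm{cost}(\Pi):=\max_{y_1,\dots,y_n}\sum_{t=1}^n\eta(T_t).
$$

Constant channels cost nothing, so internal randomization and early stopping are covered. The protocol $T_{1:n}$, which always uses $T$, has cost $n\eta(T)$.

**Deficiency.** The deficiency of $m$ clean observations with respect to $\Pi$ is

$$
\mathfrak d(m,\Pi):=\inf_{A:\mathcal X^m\rightsquigarrow\mathcal Y^n}\ \sup_{P\in\mathcal P(\mathcal X)}\mathrm{TV}\big(AP^{\otimes m},\Pi(P)\big).
$$

**Poisson Estimators.** The counts $N=(N_x)_{x\in\mathcal X}$ of a sample of size $\mathrm{Poisson}(m)$ from $P$ are independent Poisson variables with means $mP(x)$. Let $F$ be a polynomial in $\mu\in\mathbb R^{\mathcal X}$. Define $\widehat F(N)$ linearly in $F$, by replacing each monomial $\prod_x\mu(x)^{k_x}$ with

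$$
\prod_xm^{-k_x}N_x(N_x-1)\cdots(N_x-k_x+1).
$$

Write $z^N=\prod_xz(x)^{N_x}$ and $(zP)(x)=z(x)P(x)$. A check on monomials gives

$$
\mathbb E\big[\widehat F(N)z^N\big]=e^{mP[z-1]}F(zP). \tag{3}
$$

In particular, $\mathbb E\widehat F=F(P)$.

For an entire function $\Phi(z)$ with real Taylor coefficients at the origin, let $\mathrm{neg}(\Phi)$ be the sum of the negative parts of these coefficients. Then $\mathbb E\widehat F_-$ equals $\mathrm{neg}$ of the right side of (3). Multiplication by a monomial $z^k$ does not change $\mathrm{neg}$.

## 3 Hardness of Interactive Constrained Learning

**Theorem 1.** *For all $\gamma,\delta\in(0,1)$ there is a number $m_0(\gamma,\delta)$ with the following property. For every $m\ge m_0$, all alphabets, and every sequentially interactive protocol $\Pi$,*

$$
\mathrm{cost}(\Pi)\le(1-\gamma)m\quad\Longrightarrow\quad\mathfrak d(m,\Pi)\le\delta .
$$

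The proof rests on two lemmas.

### 3.1 Splitting a Channel

Some outputs nearly identify their input, while others carry only weak evidence about it. The first lemma separates the two kinds using a pilot sample of bounded size. It writes $T_x=B_x+(T_x-B_x)$ and shows that we may reveal $x$ whenever the second part is used, at almost no extra cost.

**Lemma 2.** *For every $\sigma\in(0,1)$ there are constants $M,K$ and a rule with the following properties. From any channel $T$ and any $Z\in\mathcal X^M$, the rule produces vectors $0\le B_x\le T_x$ for $x\in\mathcal X$, and a convex combination $Q$ of $B_{Z_1},\dots,B_{Z_M}$. Given $P\in\mathcal P(\mathcal X)$, put*

$$
w(x)=1-\sum_yB_x(y),\qquad u_y(x)=\frac{B_x(y)-Q(y)}{BP(y)}\quad\text{for }BP(y)>0 .
$$

*Let $\lambda$ and $\kappa$ be the smallest numbers such that*

$$
\sum_yBP(y)\,P[fu_y]^2+P[wf^2]\le\lambda P[f^2]\qquad\text{for all }f\in\mathbb R^{\mathcal X}, \tag{4}
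$$

$$
\sum_yBP(y)\big(u_y(x)^2+u_y(x)^4\big)\le\kappa\qquad\text{for all }x\in\operatorname{supp}P . \tag{5}
$$

*If $Z\sim P^{\otimes M}$, then $\mathbb E(\lambda-\eta(T))_+\le\sigma\eta(T)$ and $\mathbb E\kappa\le K\eta(T)$.*

The rule does not depend on $P$. Taking $f$ to be an indicator in (4) shows that $w\le\lambda$ on $\operatorname{supp}P$.

### 3.2 Almost Nonnegative Generating Functions

Let $\nu$ be a strictly positive measure on a finite set. Write $\langle f,g\rangle=\nu[fg]$, extended bilinearly to complex functions, and $\|f\|^2=\nu[|f|^2]$.

**Lemma 3.** *For all $\gamma,\delta\in(0,1)$ and $R<\infty$ there is $\tau>0$ such that the following holds. Let $c,a_1,\dots,a_k$ be real functions and $v=(c^2+\sum_ia_i^2)^{1/2}$. Assume that*

$$
\sum_i\langle a_i,f\rangle^2\le(1-\gamma)\|f\|^2\ \text{ for all real }f,\qquad
\nu[v^2]\le R,\qquad\nu[v^4]\le\tau,\qquad\max_i\|a_i\|\le\tau .
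$$

*Define*

$$
G(\xi)=e^{\langle c,\xi\rangle}\prod_i\big(1+\langle a_i,\xi\rangle\big)e^{-\langle a_i,\xi\rangle}.
$$

*Then $\Phi(z)=e^{\nu[z-1]}G(z-1)$ satisfies $\mathrm{neg}(\Phi)\le\delta$.*

### 3.3 The Simulator

**Proof (Theorem 1).** Fix $\gamma\in(0,\frac14)$ and $\delta\in(0,1)$, and take $M,K$ from Lemma 2 with $\sigma=\gamma\delta$. We simulate any protocol of cost at most $(1-4\gamma)m$ from $M+\mathrm{Poisson}(m)$ observations, with error at most $4\delta+o(1)$. Throughout, $O(\cdot)$ and $o(\cdot)$ refer to $m\to\infty$ and depend only on $\gamma$ and $\delta$.

This suffices. Given $m'$ observations and a cost of at most $(1-\gamma')m'$, take $m=(1-\gamma'/2)m'$ and $\gamma=\gamma'/8$. The observations then run out with probability $o(1)$.

**Construction of a refined protocol.** Let $Z$ be the first $M$ observations, and let $N$ be the counts of the remaining ones. Suppose that the current round uses the channel $T$. Obtain $B,Q,w$ from $(T,Z)$, and set $\omega=1-\sum_yQ(y)$.

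We replace the round by a sequence of *attempts*. An attempt returns a letter $y$, a *revealing* pair $(x,y)$, or a blank $\bot$. To these results we attach the following affine functions of $\mu\in\mathbb R^{\mathcal X}$:

$$
\begin{aligned}
p(y\mid\mu)&=\gamma\big(B\mu(y)+(1-\mu[1])\,Q(y)\big),\\
p((x,y)\mid\mu)&=\gamma\,\mu(x)\big(T_x(y)-B_x(y)\big),\\
p(\bot\mid\mu)&=1-\gamma-\gamma\omega\,(\mu[1]-1).
\end{aligned}
$$

They sum to one for every $\mu$. After a blank, the attempt is repeated. Otherwise the round ends with output $y$.

At $\mu=P$ these functions are probabilities, and we call the resulting process the *true run*. For every $Z$, its round outputs have law $\Pi(P)$. The numbers of attempts in the rounds are independent geometric variables with mean $1/\gamma$. Thus $Z$, the round outputs and these numbers are mutually independent. We cap the total number of attempts at a value, depending only on $n,\gamma,\delta$, that the true run exceeds with probability at most $\delta$.

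**Construction of the simulator.** For a sequence $\mathbf o=(o_1,\dots,o_j)$ of results, let

$$
F_{\mathbf o}(\mu)=\prod_{i\le j}p_i(o_i\mid\mu),
$$

where $p_i$ belongs to the channel in use at attempt $i$. By linearity, $\widehat F_{\emptyset}=1$ and $\sum_o\widehat F_{\mathbf oo}=\widehat F_{\mathbf o}$.

Having produced $\mathbf o$, the simulator draws the next result $o$ with probability proportional to $\widehat F_{\mathbf oo}(N)_+$. The normalizing constant is at least $\widehat F_{\mathbf o}(N)$, which is positive along any sequence that it produces. By induction,

$$
\mathbb P[\text{the simulator begins with }\mathbf o\mid Z,N]\le\widehat F_{\mathbf o}(N)_+ . \tag{6}
$$

The simulator returns the round outputs, or an arbitrary transcript if the cap is reached first. It makes no use of $P$.

**Scores of the true run.** Now fix $P$ and restrict all functions to its support. Almost surely $Z$ lies in this support. In that case $p(o\mid P)=0$ implies $p(o\mid zP)=0$ for every $z$. By (3), sequences with $F_{\mathbf o}(P)=0$ have $\widehat F_{\mathbf o}=0$ almost surely, so we may ignore them.

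The *score* $U$ of an attempt is a function of $x$. It is $u_y$ for a letter $y$, the constant $-\gamma\omega/(1-\gamma)$ for a blank, and zero for a revealing pair. With this definition,

$$
\frac{p(o\mid zP)}{p(o\mid P)}=
\begin{cases}z(x)&\text{if }o=(x,y),\\ 1+P[U(z-1)]&\text{otherwise.}\end{cases} \tag{7}
$$

Put $\ell=\gamma\lambda/(1-\gamma)$ and $k=\gamma(\kappa+2\lambda)$. Since $\omega$ is an average of values of $w$ on the support, $0\le\omega\le\min(1,\lambda)$. Let $\mathbb E'$ denote expectation given $Z$ and the earlier attempts. A direct summation, together with (4) and (5), gives

$$
\mathbb E'U=-\gamma w,\qquad
\mathbb E'\big(P[fU]^2\big)\le P[(\ell-\gamma w)f^2],\qquad
\mathbb E'\big(U(x)^2+U(x)^4\big)\le k . \tag{8}
$$

We index these quantities by the attempt number.

**Stopping the true run.** The following two stopping rules depend on $P$ and are used only in the analysis.

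Given the round outputs, the sum of $\gamma\eta(T)$ over all attempts has mean at most $(1-4\gamma)m$ and variance at most $m$. It is therefore at most $(1-3\gamma)m$ with probability $1-o(1)$. By independence and Lemma 2, the sum of $\gamma(\lambda-\eta(T))_+$ has mean at most $\gamma\delta m$, and $\sum_ik_i$ has mean at most $(K+4)m$. Put $K_1=(K+4)/\delta$. By Markov's inequality and $(1-2\gamma)/(1-\gamma)\le1-\gamma$,

$$
\sum_i\ell_i\le(1-\gamma)m\qquad\text{and}\qquad\sum_ik_i\le K_1m \tag{9}
$$

with probability at least $1-2\delta-o(1)$. The first rule stops the run just before an attempt that would violate (9).

For the run stopped in this way, define

$$
W_j=\sum_{i\le j}\gamma w_i,\qquad b_j=W_j+\sum_{i\le j}U_i,\qquad V_j=\Big(b_j^2+\sum_{i\le j}U_i^2\Big)^{1/2}.
$$

Define also the operators on $L^2(P)$

$$
\Xi_j=\sum_{i\le j}\big(U_i\otimes U_i-\mathbb E'\,U_i\otimes U_i\big).
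$$

Both $b_j(x)$ and $\Xi_j$ are martingales. By (8) and (9), for every $x$,

$$
\mathbb E\Big(\sum_iU_i(x)^2\Big)^2\le K_1m+2K_1^2m^2,\qquad\sum_i(\gamma w_i(x))^2\le m .
$$

Burkholder's inequality then gives $\mathbb E\max_jP[V_j^4]\le K_2m^2$, where $K_2$ depends only on $K_1$. Orthogonality of martingale increments gives

$$
\mathbb E\|\Xi_j\|_{\mathrm{HS}}^2\le\mathbb E\sum_i\|U_i\|_4^4\le K_1m, \tag{10}
$$

where $\|\cdot\|_4$ is the norm of $L^4(P)$ and $\|\cdot\|_{\mathrm{HS}}$ is the Hilbert–Schmidt norm.

The second rule stops the run just after the first attempt $j$ at which

$$
P[V_j^4]>K_2m^2/\delta,\qquad\text{or}\qquad\|\Xi_j\|_{\mathrm{HS}}>m^{3/4},\qquad\text{or}\qquad\|U_j\|_4>m^{3/8}.
$$

By the inequalities of Markov and Doob, this happens with probability at most $\delta+o(1)$. Counting the cap and both rules, the true run is left unfinished with probability at most $4\delta+o(1)$.

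**Reduction to negative coefficients.** Apply the same stopping rules to the simulator. Since $\mathbb E(\widehat F_{\mathbf o})_+=F_{\mathbf o}(P)+\mathbb E(\widehat F_{\mathbf o})_-$, inequality (6) bounds the total variation distance between the two stopped runs, given $Z$, by

$$
\sum_{\mathbf o\text{ stopped}}\mathbb E\,\widehat F_{\mathbf o}(N)_-
=\sum_{\mathbf o\text{ stopped}}F_{\mathbf o}(P)\,\mathrm{neg}(\Phi_{\mathbf o}),
\qquad
\Phi_{\mathbf o}(z)=e^{mP[z-1]}\prod_i\big(1+P[U_i(z-1)]\big). \tag{11}
$$

The equality follows from (3) and (7), because the revealing pairs contribute only a monomial. It remains to prove that (11) is $o(1)$.

**Applying Lemma 3.** Let $\mathbf o$ be an initial segment of the stopped run, of length $j$, all of whose scores satisfy $\|U_i\|_4\le m^{3/8}$. Call such a segment *regular*. Put $h=m-W_j$. By (9), $\gamma m\le h\le m$.

The second rule did not apply at time $j-1$, and $V_j\le V_{j-1}+2|U_j|+1$. Hence $P[V_j^4]=O(m^2)$. For large $m$, the bound on $\Xi_{j-1}$, together with (8) and (9), also gives

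$$
\sum_{i\le j}P[fU_i]^2\le P\big[\big((1-\gamma)m-W_j+2m^{3/4}\big)f^2\big]\le(1-\gamma/2)\,P[hf^2]. \tag{12}
$$

Take $\nu=hP$, $a_i=U_i/h$ and $c=b_j/h$. The identity $m+\sum_iU_i=h+b_j$ shows that $\Phi_{\mathbf o}$ is exactly the function $\Phi$ of Lemma 3. Inequality (12) is the first hypothesis of that lemma, with $\gamma/2$ in place of $\gamma$. Moreover,

$$
\nu[v^2]=P[V_j^2/h]=O(1),\qquad\nu[v^4]=P[V_j^4/h^3]=O(1/m),\qquad\|a_i\|^2=O(m^{-1/4}).
$$

Therefore $\mathrm{neg}(\Phi_{\mathbf o})=o(1)$, uniformly over regular segments. Since $\Phi_{\mathbf o}(1)=1$, the absolute values of its coefficients sum to at most $2$ for large $m$.

A stopped run that is not regular consists of a regular segment and one further attempt with $\|U\|_4>m^{3/8}$. The last factor has absolute coefficient sum at most $1+2\|U\|_4$, and such sums are submultiplicative. Thus

$$
\mathrm{neg}(\Phi_{\mathbf o})\le6\|U\|_4\le6m^{-9/8}\|U\|_4^4 .
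$$

By (10), these runs contribute at most $6K_1m^{-1/8}$ to (11).

Hence the two stopped runs can be coupled to agree with probability $1-o(1)$. The round outputs then agree unless the true run is unfinished, and the total error is at most $4\delta+o(1)$. ∎

**Remark.** The theorem extends to any measurable input space. A protocol involves finitely many channels, so the space can be divided into finitely many cells on which each channel varies by at most $\delta/n$ in total variation. Replace each observation by a representative of its cell. This does not raise the cost, and it adds at most $\delta$ to the error.

### 3.4 Optimality of the Rate

Some error is unavoidable. If $T$ is not constant, then for a suitable $y$ the probability $TP(y)^n$ has degree $n$ along a segment of distributions $P$. Probabilities computed from $m<n$ observations have smaller degree. The next result shows that the error cannot even tend to zero below the rate $\eta(T)$.

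**Theorem 4.** *For every $\gamma\in(0,1)$ there are $c(\gamma)>0$ and $m_1(\gamma)$ such that, for every channel $T$ and every $m\ge m_1$,*

$$
n\eta(T)\ge(1+\gamma)m\quad\Longrightarrow\quad\mathfrak d(m,T_{1:n})\ge c(\gamma).
$$

**Proof.** Let $a=\gamma/12$. By (1), there are $x\ne x'$ and $\beta_0$ with $\mathrm{LC}_{\beta_0}(T_x,T_{x'})\ge(1-a)\eta(T)$. The last expression in (1) is concave and nonnegative in $\beta$. So $\beta=a+(1-2a)\beta_0\in[a,1-a]$ satisfies

$$
\mathrm{LC}_\beta(T_x,T_{x'})\ge(1-3a)\eta(T).
$$

Put $s=(\beta\bar\beta/m)^{1/2}$. For large $m$, let $P_\pm$ give mass $\beta\pm s$ to $x$ and the remaining mass to $x'$.

For any distributions $p,q$, let $r=\beta p+\bar\beta q$ and $d=(p-q)/r$, so that $|d|\le1/a$. Uniformly in $p,q$,

$$
\mathrm{He}^2\big(r(1+sd),r(1-sd)\big)=2\sum r\Big(1-\sqrt{1-s^2d^2}\Big)=(1+o(1))\frac{\mathrm{LC}_\beta(p,q)}m ,
$$

and the $o(1)$ term is nonnegative. Apply this to two point masses, and then to $T_x,T_{x'}$. Since $1-\mathrm{He}^2/2$ is multiplicative over products and $(1+\gamma)(1-3a)\ge1+\gamma/2$, we obtain

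$$
\mathrm{He}^2(P_+^{\otimes m},P_-^{\otimes m})=2-2e^{-1/2}+o(1),\qquad
\mathrm{He}^2\big((TP_+)^{\otimes n},(TP_-)^{\otimes n}\big)\ge2-2e^{-1/2-\gamma/4}.
$$

By data processing, the triangle inequality and $\mathrm{He}^2\le2\,\mathrm{TV}$, the second Hellinger distance exceeds the first by at most $2\sqrt{2\,\mathfrak d(m,T_{1:n})}$. The claim follows. ∎

### 3.5 Minimax Risks

Consider an experiment $\varepsilon:\Theta\rightsquigarrow\mathcal X$ with an arbitrary parameter set, and a loss with values in $[0,1]$. Let $\underline{\mathcal R}^\star(\varepsilon_m)$ be the minimax risk from $m$ clean observations. Let $\underline{\mathcal R}^\star(\Pi\circ\varepsilon)$ be the minimax risk from the transcript of $\Pi$.

**Corollary 5.** *If $m\ge\max\{m_0(\gamma,\delta),\ \mathrm{cost}(\Pi)/(1-\gamma)\}$, then*

$$
\underline{\mathcal R}^\star(\Pi\circ\varepsilon)\ \ge\ \underline{\mathcal R}^\star(\varepsilon_m)-\delta .
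$$

*The same holds for the minimum Bayes risk under any prior.*

**Proof.** Compose a decision rule for the transcript with the simulator. The risk changes by at most $\delta$ at every parameter. ∎

In particular, let the loss be the indicator of failure at some task. If $n$ outputs of $T$ achieve failure probability $\alpha$, then $\max\{m_0,\lceil n\eta(T)/(1-\gamma)\rceil\}$ clean observations achieve $\alpha+\delta$. A clean sample complexity lower bound at constant confidence therefore transfers to the corrupted problem with the factor $1/\eta(T)$, however that bound was proved.

## 4 Symmetric and Asymmetric Local Privacy

Let $C$ be a nonnegative matrix indexed by $\mathcal X$. A channel is *$C$-locally private* if $T_i(y)\le e^{C_{ij}}T_j(y)$ for all $i,j,y$ (Kamalaruban, 2018, Section 3.4; see also Acharya et al., 2020). Ordinary $\epsilon$-local privacy is the case $C_{ij}=\epsilon$ for $i\ne j$. Define

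$$
\eta_C:=\max_{i\ne j}\frac{(e^{C_{ij}}-1)(e^{C_{ji}}-1)}{\big(e^{(C_{ij}+C_{ji})/2}+1\big)^2}.
$$

For $\epsilon$-local privacy, $\eta_C=\tanh^2(\epsilon/2)$. In that case the bound $\eta(T)\le\eta_C$ is due to Asoodeh and Zhang (2024).

**Corollary 6.** *Let $\Pi$ be an $n$-round sequentially interactive protocol whose channels are $C$-locally private. Then $\mathfrak d(m,\Pi)\le\delta$ whenever*

$$
m\ge\max\{m_0(\gamma,\delta),\ n\eta_C/(1-\gamma)\}.
$$

*The factor $\eta_C$ is optimal for $\epsilon$-local privacy on any alphabet with at least two letters, and for every $C$ on a binary alphabet.*

**Proof.** Fix $i\ne j$. Under $T_j$, the ratio $T_i/T_j$ has mean one and lies in $[r_0,r_1]=[e^{-C_{ji}},e^{C_{ij}}]$. The function $r\mapsto r/(\beta r+\bar\beta)$ is concave, so it lies above its chord on this interval. By (1),

$$
\mathrm{LC}_\beta(T_i,T_j)\le\frac{\beta\bar\beta\,(r_1-1)(1-r_0)}{(\beta r_1+\bar\beta)(\beta r_0+\bar\beta)}
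\le\frac{(r_1-1)(1-r_0)}{(\sqrt{r_1}+\sqrt{r_0})^2}\le\eta_C .
$$

Hence $\mathrm{cost}(\Pi)\le n\eta_C$, and Theorem 1 applies.

The first two inequalities are equalities for a pair of binary output laws with likelihood ratios $r_0,r_1$, when $\bar\beta/\beta=\sqrt{r_0r_1}$. In both of the stated cases, a channel that assigns these two laws to the inputs is $C$-locally private. Theorem 4 then gives optimality. ∎

## 5 Conclusion

The contraction coefficient of a channel is the number of clean observations needed per simulated output. Coefficients add along a sequentially interactive protocol, and no dependence on the dimension appears. This gives the measure of corruption proposed by Kamalaruban (2018) an exact meaning in terms of statistical deficiency.

Three questions remain open.

- Our proof gives no useful estimate of $m_0(\gamma,\delta)$. What is the optimal rate of convergence of the deficiency?
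- The simulator works online, but it evaluates signed sums with exponentially many terms. Can the same threshold be attained in polynomial time for arbitrary channels?
- Each observation is used once in our protocols. What is the corresponding cost when a protocol may return to an earlier observation?

## 6 Appendix

### 6.1 Proof of Lemma 2

Write $\eta=\eta(T)$. If $\eta=0$, all the $T_x$ coincide, and we take $B_x=Q=T_x$. Assume now that $\eta>0$.

The rule has parameters $a\in(0,\frac1{20}]$, $L\ge4$, $M_1\ge5$ and $M_2$, which will depend only on $\sigma$. Set $M=M_1+M_2$. Let $\theta(y)$ be the fifth largest of $T_{Z_1}(y),\dots,T_{Z_{M_1}}(y)$, counted with multiplicity. Define

$$
B_x(y)=\min\{T_x(y),L\theta(y)\},\qquad
h(x)=\max\{(1+12a)\eta-w(x),\ a\eta\},\qquad
Q=\frac{\sum_{j>M_1}B_{Z_j}/h(Z_j)}{\sum_{j>M_1}1/h(Z_j)} .
$$

Below, $x,x'$ range over $\operatorname{supp}P$, and $\mathsf X,\mathsf X'$ are fresh independent draws from $P$.

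Let $\chi(y)$ be a median of $T_{\mathsf X}(y)$. Pointwise in $y$,

$$
(\sqrt{T_x}-\sqrt\chi)^2\le2\,\mathbb E(\sqrt{T_x}-\sqrt{T_{\mathsf X}})^2 .
$$

Using (2) and $(1-2^{-1/2})^2\ge\frac1{12}$, we get

$$
\sum_yT_x(y)\llbracket T_x(y)>2\chi(y)\rrbracket\le48\eta . \tag{13}
$$

**Step 1: the removed parts have little overlap.** Define

$$
o(x,x')=\sum_y\min\{T_x(y),T_{x'}(y)\}\,\big\llbracket\max\{T_x(y),T_{x'}(y)\}>L\theta(y)\big\rrbracket,
\qquad\Omega=\max_xP[o(x,\cdot)] .
$$

Choose $\vartheta(y)$ with

$$
\mathbb P[T_{\mathsf X}(y)>\vartheta(y)]\le1/L\le\mathbb P[T_{\mathsf X}(y)\ge\vartheta(y)].
$$

Then $\vartheta\ge\chi$. Call $y$ *exceptional* if $\theta(y)<\vartheta(y)/2$.

Suppose that $y$ is not exceptional, and put $p=T_x(y)$ and $q=T_{x'}(y)$. If $\max(p,q)>L\theta$, then $\max(p,q)>2\chi$. In addition, either $\min(p,q)\le2\vartheta\le(4/L)\max(p,q)$, or both $p$ and $q$ exceed $2\vartheta$. The summand in $o(x,x')$ is therefore at most

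$$
\tfrac4L\big(p\llbracket p>2\chi\rrbracket+q\llbracket q>2\chi\rrbracket\big)+p\llbracket p>2\chi\rrbracket\llbracket q>\vartheta\rrbracket .
$$

By (13), these letters contribute at most $432\eta/L$ to $P[o(x,\cdot)]$.

The exceptional letters contribute at most their total mass under $TP$, whatever $x$ is. Let $\pi(y)=\mathbb P[T_{\mathsf X}(y)<\vartheta(y)/2]\le1-1/L$. A letter is exceptional only if at least $M_1-4$ pilot values lie below $\vartheta(y)/2$. This has probability at most $M_1^4(1-1/L)^{M_1-5}\pi(y)$. Moreover,

$$
\mathbb E\Big(\sqrt{T_{\mathsf X}(y)}-\sqrt{T_{\mathsf X'}(y)}\Big)^2
\ge\frac{\pi(y)}{12}\,\mathbb E\big[T_{\mathsf X}(y)\llbracket T_{\mathsf X}(y)\ge\vartheta(y)\rrbracket\big]
\ge\frac{\pi(y)\,TP(y)}{12L}.
$$

Summing over $y$ and using (2) gives $\sum_y\pi(y)TP(y)\le24L\eta$. Hence

$$
\mathbb E\,\Omega\le\Big(\frac{432}L+24LM_1^4(1-1/L)^{M_1-5}\Big)\eta . \tag{14}
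$$

**Step 2: moments.** Let $r_x=B_x/BP$ wherever $BP>0$, and put

$$
\kappa_0=\max_x\sum_yBP\,\big((r_x-1)^2+(r_x-1)^4\big).
$$

Since $Q$ is a convex combination of the $B_x$, we have $\kappa\le16\kappa_0$. Each summand in $\kappa_0$ is at most

$$
8\big(\sqrt{B_x}-\sqrt{BP}\big)^2\max(1,r_x)^3 . \tag{15}
$$

First consider letters with $\theta\le2\chi$. There $BP\ge\frac12\min(\chi,L\theta)\ge\theta/4$, so $r_x\le4L$. Truncation at a common level does not increase Hellinger distance, so convexity and (2) give $\mathrm{He}^2(B_x,BP)\le2\eta$. These letters contribute at most $16(4L)^3\eta$.

Next consider a letter with $\theta>2\chi$, and write $S(t)=\mathbb P[T_{\mathsf X}(y)\ge t]$. Then $BP\ge\theta S(\theta)$, so (15) is at most $8L^4\theta S(\theta)^{-3}$ for every $x$. Let $\theta_j$ be the fourth largest of the first $M_1$ pilot values after the $j$th is deleted. Then $\theta_j\ge\theta$, and $\theta_j$ is independent of $Z_j$. Since $\theta$ is one of the pilot values,

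$$
\theta S(\theta)^{-3}\llbracket\theta>2\chi\rrbracket\le\sum_{j\le M_1}T_{Z_j}(y)\llbracket T_{Z_j}(y)>2\chi\rrbracket\,S(\theta_j)^{-3}.
$$

The event $S(\theta_j)\le t$ requires four indices $i$ with $S(T_{Z_i}(y))\le t$. Each such condition has probability at most $t$. Thus $\mathbb P[S(\theta_j)\le t]\le(M_1t)^4$, and so $\mathbb ES(\theta_j)^{-3}\le4M_1^3$. Combining this with (13), we obtain

$$
\mathbb E\kappa_0\le K_0\eta,\qquad K_0=16(4L)^3+1536L^4M_1^4 . \tag{16}
$$

This proves the bound on $\kappa$, with $K=16K_0$.

**Step 3: inequality (4) for centred functions.** Let $T'$ be the channel into the disjoint union $\mathcal Y\sqcup\mathcal X$ that, on input $x$, places $B_x$ on $\mathcal Y$ and mass $w(x)$ on $x$.

For $\beta\in[a,1-a]$ we have $pq/(\beta p+\bar\beta q)\le\min(p,q)/a$. Thus (1) gives, for $x\ne x'$,

$$
\mathrm{LC}_\beta(T'_x,T'_{x'})\le\eta+o(x,x')/a .
$$

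Call $x,x'$ *compatible* if $o(x,x')\le\Omega/a^2$. By Markov's inequality, each $x$ is compatible with a set of $P$-mass at least $1-a^2$. Put

$$
\alpha^2=\frac{\eta+\Omega/a^3}{1-2a}.
$$

Given a real function $g$ on $\mathcal Y\sqcup\mathcal X$, let $e_x=T'_x[g]$ and $s_x=T'_x[g^2]^{1/2}$. By the Cauchy–Schwarz inequality,

$$
(e_x-e_{x'})^2\le\mathrm{LC}_\beta(T'_x,T'_{x'})\big(s_x^2/\bar\beta+s_{x'}^2/\beta\big).
$$

Choosing $\beta=a+(1-2a)s_{x'}/(s_x+s_{x'})$ yields

$$
|e_x-e_{x'}|\le\alpha(s_x+s_{x'})\qquad\text{for compatible }x,x' . \tag{17}
$$

The cases $x=x'$ and $s_x+s_{x'}=0$ are trivial.

Inequality (17) says that the intervals $I_x=[e_x-\alpha s_x,e_x+\alpha s_x]$ of compatible points intersect. Let $t$ be the largest left endpoint, attained at $x_0$, and let $D_x$ be the distance from $t$ to $I_x$. Then $D_x=0$ outside a set of mass at most $a^2$.

If $x'$ is compatible with both $x$ and $x_0$, then $I_{x'}$ meets both of their intervals, so $D_x\le2\alpha s_{x'}$. Such $x'$ have mass at least $\frac12$, and therefore $D_x^2\le8\alpha^2P[s^2]$ for all $x$. Since $|e_x-t|\le\alpha s_x+D_x$, it follows that

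$$
P[(e-t)^2]\le\lambda_0P[s^2]=\lambda_0\,T'P[g^2],\qquad\lambda_0:=(1+3a)^2\alpha^2 .
$$

Now define $J(f)=\sum_y\big(B(fP)(y)\big)^2/BP(y)$. Suppose that $P[f]=0$, and take $g=T'(fP)/T'P$, with $g=0$ where $T'P=0$. Then

$$
P[f(e-t)]=T'P[g^2]=J(f)+P[wf^2].
$$

Another application of Cauchy–Schwarz gives

$$
J(f)+P[wf^2]\le\lambda_0P[f^2]\qquad\text{whenever }P[f]=0 . \tag{18}
$$

We also have $w\le\lambda_0$. To see this, take $x'$ compatible with $x$. If $x'\ne x$, apply (17) to the indicator of the output $x$, which gives $w(x)\le\alpha\sqrt{w(x)}$. If $x'=x$, then $w(x)\le o(x,x)\le\alpha^2$.

**Step 4: general functions.** We always have $a\eta\le h\le2\eta$. Put

$$
\rho=\frac{1/h}{P[1/h]}\le\frac2a,\qquad Q^*=B(\rho P),\qquad f^\circ=f-P[f]\,\rho .
$$

Then $P[f^\circ]=0$ and $B(fP)-P[f]\,Q^*=B(f^\circ P)$. With $Q^*$ in place of $Q$, the left side of (4) is therefore $J(f^\circ)+P[wf^2]$. Also $P[hf^\circ\rho]=0$, so $P[h(f^\circ)^2]\le P[hf^2]$. There are two cases.

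- If $\Omega\le a^4\eta$, then $w\le\lambda_0\le(1+11a)\eta$, and hence $h=(1+12a)\eta-w$. By (18), $J(f^\circ)\le P[h(f^\circ)^2]\le P[hf^2]$. Thus $J(f^\circ)+P[wf^2]\le(1+12a)\eta P[f^2]$.
- If $\Omega>a^4\eta$, then $\lambda_0\le4\Omega/a^4$. Since $P[(f^\circ)^2]\le9a^{-2}P[f^2]$, inequality (18) gives $J(f^\circ)+P[wf^2]\le40\,\Omega\,a^{-6}P[f^2]$.

So (4) holds for $Q^*$ with the constant $\lambda_1=(1+12a)\eta+40\Omega/a^6$.

Let $\Delta^2=\sum_y(Q-Q^*)^2/BP$. The triangle inequality gives $\sqrt\lambda\le\sqrt{\lambda_1}+\Delta$. Condition on the first $M_1$ pilot points, and write

$$
Q-Q^*=\frac{\sum_{j>M_1}(B_{Z_j}-Q^*)/h(Z_j)}{\sum_{j>M_1}1/h(Z_j)} .
$$

The terms in the numerator are independent and centred, and $\sum_y(B_x-Q^*)^2/BP\le4\kappa_0$. The denominator is at least $M_2/(2\eta)$. By (16), it follows that $\mathbb E\Delta^2\le16K_0\eta/(a^2M_2)$.

Since $\lambda\le(1+a)\lambda_1+2\Delta^2/a$, we conclude that

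$$
\mathbb E(\lambda-\eta)_+\le14a\eta+\frac{42\,\mathbb E\Omega}{a^6}+\frac{32K_0\eta}{a^3M_2}.
$$

Choose $a$, then $L$ and $M_1$ using (14), and finally $M_2$, so that each term is at most $\sigma\eta/3$. ∎

### 6.2 Proof of Lemma 3

Take any sequence of instances with $\gamma,R$ fixed and $\tau\to0$. It is enough to show that $\mathrm{neg}(\Phi)\to0$. Here "bounded" means bounded in terms of $\gamma$ and $R$.

The Gram matrix $\Gamma=(\langle a_i,a_j\rangle)_{ij}$ and the operator $A=\sum_ia_i\otimes a_i$ on $L^2(\nu)$ have the same nonzero eigenvalues. These are at most $1-\gamma$, and their sum is at most $R$. Put $q=1+\gamma$. Then $qA\preceq(1-\gamma^2)I$, and $\det(I-qA)^{-1}=\det(I-q\Gamma)^{-1}$ is bounded.

**Step 1: an isometry.** Let $N$ have independent Poisson coordinates with means $\nu(x)$. Let $\zeta$ have independent circular complex Gaussian coordinates with $\mathbb E|\zeta(x)|^2=1/\nu(x)$. For a complex function $\phi$, define

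$$
\mathcal E_\phi(N)=e^{-\nu[\phi]}\prod_x(1+\phi(x))^{N_x}.
$$

In this proof a bar denotes complex conjugation. The Poisson and Gaussian generating functions give

$$
\mathbb E\big[\mathcal E_\phi\overline{\mathcal E_\psi}\big]=e^{\langle\phi,\overline\psi\rangle}
=\mathbb E\big[e^{\langle\phi,\zeta\rangle}\overline{e^{\langle\psi,\zeta\rangle}}\big],
\qquad
\mathbb E\big[\mathcal E_\phi z^N\big]=e^{\nu[z-1]}e^{\langle\phi,z-1\rangle}.
$$

By the first identity, the map $e^{\langle\phi,\cdot\rangle}\mapsto\mathcal E_\phi$ extends to a linear isometry $\mathcal I$ from the closed span of the exponentials in $L^2(\zeta)$ into $L^2(N)$. The second identity reads

$$
\mathbb E\big[\mathcal I(H)z^N\big]=e^{\nu[z-1]}H(z-1) \tag{19}
$$

for exponentials $H$. Since $z^N\in L^2(N)$, we may differentiate in $\phi$. So (19) also holds when $H$ is a polynomial times an exponential, and in particular for $H=G$. Comparing Taylor coefficients gives

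$$
\mathrm{neg}(\Phi)=\mathbb E\,\mathcal I(G)_- .
$$

**Step 2: a quadratic approximation.** Define

$$
G_0(\xi)=\exp\Big(\langle c,\xi\rangle-\tfrac12\sum_i\langle a_i,\xi\rangle^2\Big),\qquad s_i=\langle a_i,\zeta\rangle .
$$

For complex $s$ we have $|1+s|^2e^{-2\operatorname{Re}s}\le e^{|s|^2}$. Thus both $|G(\zeta)|^2$ and $|G_0(\zeta)|^2$ are at most

$$
Y=\exp\Big(2\operatorname{Re}\langle c,\zeta\rangle+\sum_i|s_i|^2\Big).
$$

The moment

$$
\mathbb EY^q=\det(I-qA)^{-1}\exp\big(q^2\langle c,(I-qA)^{-1}c\rangle\big)
$$

is bounded. Furthermore, $\mathbb E\sum_i|s_i|^3\le2\tau R$, so

$$
G(\zeta)/G_0(\zeta)=\prod_i(1+s_i)e^{-s_i+s_i^2/2}\longrightarrow1\quad\text{in probability}.
$$

Uniform integrability now gives

$$
\mathbb E|G(\zeta)-G_0(\zeta)|^2\to0 . \tag{20}
$$

Let $g\in\mathbb R^k$ be a standard Gaussian vector independent of $N$, and put $\phi=c+\mathrm i\sum_jg_ja_j$. Then $G_0=\mathbb E_g\,e^{\langle\phi,\cdot\rangle}$. The integrand has $L^2(\zeta)$ norm $e^{\|\phi\|^2/2}$, and

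$$
\mathbb E_g\,e^{q\|\phi\|^2/2}=e^{q\|c\|^2/2}\det(I-q\Gamma)^{-1/2}\quad\text{is bounded}. \tag{21}
$$

The integral therefore converges in $L^2(\zeta)$, and $\mathcal I(G_0)=\mathbb E_g\mathcal E_\phi$. This function is bounded in $L^2(N)$, and it is real by the symmetry $g\mapsto-g$. In view of (20), it remains to prove that $\mathbb E\,\mathcal I(G_0)_-\to0$.

**Step 3: positivity.** Regard $N$ as a measure, put $\tilde N=N-\nu$, and define

$$
\mathcal E'_\phi=\exp\big(\tilde N[\phi]-\tfrac12\nu[\phi^2]\big),\qquad d_j=\tilde N[a_j]-\langle c,a_j\rangle .
$$

The vector $d$ is real and $\Gamma\prec I$. Hence, for every value of $N$,

$$
\mathbb E_g\mathcal E'_\phi=e^{\tilde N[c]-\|c\|^2/2}\det(I-\Gamma)^{-1/2}\exp\big(-\tfrac12d^\top(I-\Gamma)^{-1}d\big)>0 . \tag{22}
$$

We compare $\mathcal E_\phi$ with $\mathcal E'_\phi$ under the joint law of $(g,N)$. Since $\mathbb E_g|\phi|^2=v^2$ and $\mathbb E_g|\phi|^4\le3v^4$,

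$$
\mathbb E\,N[|\phi|^3]\le\sqrt{3R\tau},\qquad\mathbb E\big|\tilde N[\phi^2]\big|^2\le3\tau .
$$

With probability tending to one, $|\phi|\le\frac12$ on the support of $N$. On that event,

$$
\mathcal E_\phi/\mathcal E'_\phi=\exp\Big(N\big[\log(1+\phi)-\phi+\tfrac12\phi^2\big]-\tfrac12\tilde N[\phi^2]\Big).
$$

This ratio therefore tends to one in probability.

Fix $r>0$, and let $\mathcal A$ be the event $\tilde N[c]\le r$. By Chebyshev's inequality, its complement has probability at most $R/r^2$. On $\mathcal A$ we have $|\mathcal E'_\phi|\le e^{r+\|\phi\|^2/2}$. Since $q\le2$, we also have $\mathbb E|\mathcal E_\phi|^q\le\mathbb E_ge^{q\|\phi\|^2/2}$. By (21), both variables are uniformly integrable on $\mathcal A$, and so

$$
\mathbb E\big[|\mathcal E_\phi-\mathcal E'_\phi|\,\llbracket\mathcal A\rrbracket\big]\to0 .
$$

Using (22) on $\mathcal A$ and Cauchy–Schwarz on its complement, we obtain

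$$
\mathbb E\,\mathcal I(G_0)_-\le o(1)+\|\mathcal I(G_0)\|_{L^2(N)}\sqrt R/r .
$$

Since $r$ is arbitrary, the left side tends to zero. ∎
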